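# Minimax rates, up to logarithms, for recursive density estimation from censored data arriving in calendar order

Claude

*Autonomous unpublished manuscript*

We consider $n$ subjects who enter a study at random dates and whose right censored lifetimes are reported as they end. The entry density is bounded, and the censoring may depend on the entry date. The lifetime density has Hölder smoothness $s\ge0$ up to a point $t$ inside the follow-up range, and positive smoothness $\beta\ge s$ around $t$. We prove that, with $n$ known and $B\gtrsim\ln^5n$ bits of memory, the minimax error of a recursive estimator of the density at $t$ is
$$n^{-\beta/(2\beta+1)}+n^{-(2s+3)/(4s+8)}B^{-1/2},$$
up to logarithmic factors. The upper bound holds almost completely. For a bounded density with a bounded second derivative around $t$, the best exponent with polylogarithmic memory is therefore $3/8$, and the classical exponent $2/5$ needs $n^{1/20}$ bits, up to logarithms.

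*Keywords:* recursive estimator, density, right censored data, staggered entry, almost complete convergence, memory lower bound

*Classification:* 62G07, 62G20, 62N01, 62C20

## 1. INTRODUCTION

Recursive density estimators, which go back to [14], are meant to absorb each observation and then discard it. Recently, [6] proposed one for right censored data. For a density twice differentiable around the point of interest, the almost complete rate given there is $h_n^2+\sqrt{\ln n/(nh_n^2)}$, which is at best $(\ln n/n)^{1/3}$. Nonrecursive kernel estimators reach the exponent $2/5$ under censoring, see [2].

The estimator (3) of [6] weights all past observations by the current Kaplan–Meier estimate. A new observation changes these weights, so the updating formula displayed there does not reproduce it. This raises the question of which rate is possible when the data really are discarded.

Among later works, [1] and [8] obtain optimal rates, up to logarithms, with one-pass hazard estimators. They treat an i.i.d. stream, and [8] explicitly assumes that the order of the records does not depend on their values. On the side of lower bounds, [10] determines the memory needed to estimate a whole regression curve. That bound comes from the cost of describing the curve, and gives no polynomial bound at a single point.

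A survival record, however, is complete only when the subject fails or is censored. Under staggered entry [11], the records thus arrive in calendar order, which depends on their values. We find the minimax rate in this order, up to logarithms, for every memory size above $\ln^5n$ and every Hölder smoothness, when censoring may depend on the entry date. Under uniform versions of the pointwise hypotheses of [6] and with polylogarithmic memory, the exponent $1/3$ can be raised to $3/8$ and no further. We know of no earlier memory lower bound for this problem.

Section 2 introduces the model and an estimator. Section 3 gives its almost complete rate, and Section 4 gives the lower bound, which is the main result. The lemmas are proved in the Appendix.

## 2. ESTIMATION

### 2.1. The model

Let $(E_i,T_i,C_i)_{i\le n}$ be i.i.d. copies of $(E,T,C)$: an entry date, a lifetime and a censoring time. Write $f$, $S$, $\lambda=f/S$ and $\Lambda=-\ln S$ for the density, survival function, hazard and cumulative hazard of $T$. Put $Y=T\wedge C$ and $\delta=1_{\{T\le C\}}$. Time since entry is called *age*. The *records* $(E_i,Y_i,\delta_i)$ are read in *calendar order*, that is, by increasing $E_i+Y_i$, with ties broken arbitrarily.

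A *$B$-bit recursive estimator* has a state in $\{0,1\}^B$, updated by
$$\mathsf m_i=\Phi(\mathsf m_{i-1},\ i\text{th record read},\ \xi_i),$$
and returns $\Psi(\mathsf m_n)$. The $\xi_i$ are independent uniform variables, independent of the data. The measurable maps $\Phi$ and $\Psi$ are arbitrary and may depend on $n$.

Fix $0<t_0<t<\theta$, $L\ge1$, $s\ge0$ and $\beta\ge s$ with $\beta>0$. Let $\mathcal P$ be the class of laws satisfying the following conditions.

- (C.1) $T$ is independent of $(E,C)$, and $P(Y>\theta)\ge1/L$.
- (E.1) $E$ takes values in $[0,1)$ and has a density bounded by $L$.
- (F.1) $\|f\|_{C^s[0,\theta]}\le L$.
- (F.2) $\|f\|_{C^\beta[t_0,\theta]}\le L$.

The $C^0$ norm is the supremum norm. For $s>0$, the $C^s$ norm bounds the derivatives up to order $d=\lceil s\rceil-1$ and the $(s-d)$-Hölder constant of the last one. The pointwise hypotheses of [6] correspond to $s=0$, $\beta=2$.

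All constants, including those in $\lesssim$ and $O(\cdot)$, depend only on the parameters of $\mathcal P$ unless stated otherwise. Throughout, $n$ is large enough. We set
$$\varepsilon_n(B)=n^{-\frac{2s+3}{4s+8}}B^{-1/2}.$$

### 2.2. The estimator

For a group of $N$ subjects, let $R(y)=\#\{i:Y_i\ge y\}$ and $D(y)=\#\{i:Y_i\le y,\ \delta_i=1\}$. For an age interval $I=(y,y']$, let $\phi$ be the vector of orthonormal polynomials of degree at most $\lfloor\beta\rfloor$ for the uniform probability on $I$, with first entry $1$. We use the exposure-weighted local polynomial hazard estimator (see [9] for the linear case):
$$\Gamma_I=\frac1{|I|}\int_I\phi\phi^\top R,\qquad \widehat\lambda_I(z)=\frac{\phi(z)^\top\Gamma_I^{-1}}{|I|}\int_I\phi\,dD,\qquad \widehat\Lambda(I)=\int_I\widehat\lambda_I. \tag{1}$$
It is set to zero if $\Gamma_I$ is singular. Let $\widehat\lambda_n=\widehat\lambda_{(t-h,t+h]}(t)$, computed from all subjects, with $h=(\ln n/n)^{1/(2\beta+1)}$.

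Since $f(t)=\lambda(t)e^{-\Lambda(t)}$, it remains to estimate $\Lambda(t)$. The idea is that subjects with close entry dates are reported almost in order of age.

Let $k=2^{l_*}$ be the power of two in $[n^{1/(2s+4)},2n^{1/(2s+4)})$. For $0\le l\le l_*$, the *entry intervals of level $l$* divide $[0,1)$ into $2^lk$ equal parts. The *age intervals of level $l$* divide $(0,t]$ in the same way. Let $I_1,\dots,I_k$ be the age intervals of level $0$.

A fair coin marks each record as *pilot* or *main*. A subscript $J$ refers to the group of main subjects with $E_i\in J$. Given a power of two $m\le k$, proceed as follows.

**Step 1.** Divide $[0,1)$ into $m$ equal parts and draw a uniform point $e$ in each. Let $J_0\supset\dots\supset J_{l_*}$ be the entry intervals containing $e$.

**Step 2.** For $J=J_l$ and each age interval $I$ of level $l$, draw a uniform point of $I$. Let $I^{(p)}$ be the age interval of level $p$ containing it, and put
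$$\Lambda^*_J(I)=\widehat\Lambda_J(I)+\sum_{p=l}^{l_*-1}2^{p-l}\Delta_J(I^{(p)}). \tag{2}$$
Here $\Delta_J(I')$ is the sum of $\widehat\Lambda_J$ over the two halves of $I'$, minus $\widehat\Lambda_J(I')$. This is a multilevel Monte Carlo correction in the sense of [4].

**Step 3.** Let $l_j$ be the least $l$ such that at most $n/k^2$ pilot records have $(E_i,Y_i)\in J_l\times I_j$. Take $l_j=l_*$ if there is none. The estimate attached to $e$ is the sum of $\Lambda^*_{J_{l_j}}(I)$ over all $j$ and all $I\subset I_j$ of level $l_j$.

**Step 4.** Retain $e$ if, for every $l$, at least $n|J_l|/(10L)$ pilot records have $E_i\in J_l$ and $Y_i>t$. Let $\widehat\Lambda_n$ be the average of the estimates attached to the retained points, or zero if there are none.

All the draws are independent. Finally, put
$$\widehat S_n=\exp(-\widehat\Lambda_n),\qquad \widehat f_n=\widehat\lambda_n\widehat S_n. \tag{3}$$

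## 3. POINTWISE ALMOST COMPLETE CONVERGENCE

We say that a bound holds *with high probability* (w.h.p.) if it fails with probability $O(n^{-3})$, uniformly over $\mathcal P$. Such a bound holds almost completely.

### 3.1. Complete data and independent order

We first record two cases in which memory is no obstacle.

**Proposition 3.1.** *Over $\mathcal P$, one can estimate $S(t)$ with error $O(n^{-1/2}\ln n)$ and $f(t)$ with error $O((\ln n/n)^{\beta/(2\beta+1)})$, w.h.p.,*

*(i) with $O(\ln n)$ bits in any order, if $C>\theta$ almost surely;*

*(ii) with $O(\ln^2n)$ bits, if the records are read in an order independent of their values.*

For $S(t)$ in (i), count the $Y_i>t$. The remaining claims follow from $f=\lambda S$ and two lemmas.

**Lemma 3.2.** *W.h.p., $|\widehat\lambda_n-\lambda(t)|\lesssim(\ln n/n)^{\beta/(2\beta+1)}$, and $O(\ln n)$ bits suffice to compute $\widehat\lambda_n$ within $1/n$ in any order.*

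**Lemma 3.3.** *In an order independent of the values, $O(\ln^2n)$ bits suffice to estimate $\Lambda(t)$ with error $O(n^{-1/2}\ln n)$, w.h.p.*

### 3.2. Censored data in calendar order

**Theorem 3.4.** *There is a constant $c_1$ such that, for $B\ge c_1\ln^5n$ and a suitable $m$, the estimators (3) have $B$-bit recursive versions in calendar order that satisfy, w.h.p. over $\mathcal P$,*
$$|\widehat S_n-S(t)|\lesssim\big(n^{-1/2}+\varepsilon_n(B)\big)\ln^5n,$$
$$|\widehat f_n-f(t)|\lesssim\Big(\frac{\ln n}n\Big)^{\frac\beta{2\beta+1}}+\varepsilon_n(B)\ln^5n.$$

Let $\bar\Lambda_n$ be the mean of $\widehat\Lambda_n$ over the draws of Step 2. Let $\widetilde\Lambda_n$ be obtained by replacing each $\Lambda^*_J(I)$ by the Nelson–Aalen increment $\int_IdD_J/R_J$. The theorem rests on the decomposition
$$\widehat\Lambda_n-\Lambda(t)=(\widehat\Lambda_n-\bar\Lambda_n)+(\bar\Lambda_n-\widetilde\Lambda_n)+(\widetilde\Lambda_n-\Lambda(t)) \tag{4}$$
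and the next two lemmas.

**Lemma 3.5.** *If $48L^2\ln n\le m\le k$, each of the three terms in (4) is $O\big((\ln n)^{5/2}\sqrt{k/(nm)}\big)$, w.h.p.*

**Lemma 3.6.** *In calendar order, a recursion with $O(m\ln^4n)$ bits computes $\widehat\Lambda_n$ within $1/n$, w.h.p.*

To conclude, take the largest $m\le k$ that the memory allows. Then $m\gtrsim\min(k,B/\ln^4n)$, so that $\sqrt{k/(nm)}\lesssim n^{-1/2}+\varepsilon_n(B)\ln^2n$. Lemma 3.2 then gives the bound for $\widehat f_n$.

## 4. LOWER BOUND

### 4.1. Main result

**Theorem 4.1.** *Assume that $L$ exceeds a constant depending only on $s,\beta,t_0,t,\theta$. There is $c>0$ such that, for all large $n$, all $B\ge1$ and all $B$-bit recursive estimators $\widehat S,\widehat f$ in calendar order,*
$$\sup_{P\in\mathcal P}P\Big(|\widehat S-S(t)|\ge c\Big(n^{-1/2}+\frac{\varepsilon_n(B)}{\sqrt{\ln n}}\Big)\Big)\ge\frac13,$$
$$\sup_{P\in\mathcal P}P\Big(|\widehat f-f(t)|\ge c\Big(n^{-\frac\beta{2\beta+1}}+\frac{\varepsilon_n(B)}{\sqrt{\ln n}}\Big)\Big)\ge\frac13.$$
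*This remains true if $E$ is known to be uniform.*

Comparing Theorems 3.4 and 4.1 gives the memory cost of the classical rate.

**Corollary 4.2.** *Let $L$ be as in Theorem 4.1, and put $\mu=\frac1{2s+4}-\frac1{2\beta+1}$. Consider estimating $f(t)$ in calendar order with error $O((\ln n/n)^{\beta/(2\beta+1)})$, w.h.p. over $\mathcal P$.*

*(i) If $\beta\le s+3/2$, then $O(\ln^{10}n)$ bits suffice.*

*(ii) If $\beta>s+3/2$, then $O(n^\mu\ln^{10}n)$ bits suffice, and $B\gtrsim n^\mu/\ln^2n$ is necessary.*

**Remark 4.3.** For $\beta=2$, the transition is at $s=1/2$. For $\beta=2$ and $s=0$, we have $\varepsilon_n(B)=n^{-3/8}B^{-1/2}$ and $\mu=1/20$. Thus the best recursive rate at $t$ depends on the smoothness of $f$ far from $t$, in contrast with Proposition 3.1.

### 4.2. The unfavourable laws

We specify a law by a uniform $E$, a hazard $\lambda$, and absolutely continuous functions $Q_e(y)=P(Y>y\mid E=e)$ with $Q_e(0)=1$. If $-Q_e'\ge\lambda Q_e$, then $Q_e/S$ is nonincreasing, and we take it as the survival function of $C$ given $E=e$. Given $E=e$, the age $Y$ has density $-Q_e'$, and the failures have subdensity $\lambda Q_e$.

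The construction is arranged so that, whenever the two hypotheses differ, the current records show this product but not its two factors.

For a large constant $A$, put
$$k=\lceil A(n\ln n)^{1/(2s+4)}\rceil,\qquad b=\tfrac14\min(t_0,1),\qquad\kappa=b/k,\qquad\alpha=k^{-s}/16.$$
For $1\le i,j\le k$, *cohort $i$* is the entry interval $(i-1)\kappa+[0,\kappa/8)$. *Block $j$* is the age interval $[y_j,y_j+\kappa]$, where $y_j=b+(j-1)\kappa$.

Fix two smooth functions $\varphi,\zeta$ with values in $[0,1]$. The first is not identically zero, is supported in $[3/8,5/8]$, and has $|\varphi'|\le1/2$. The second is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. For $y\in[b,2b]$ and $\rho\in\{0,1\}$, set
$$\varphi_j(y)=\kappa\,\varphi\Big(\frac{y-y_j}\kappa\Big),\qquad\zeta_j(y)=\zeta\Big(\frac{y-y_j}\kappa\Big),\qquad r_\rho(y)=\tfrac12+\rho\alpha-(y-b),$$
$$q=\frac{r_1}{r_0},\qquad g_j=\ln\frac{1-\varphi_j/r_1}{1-\varphi_j/r_0}=\ln\Big(1+\frac{\alpha\varphi_j}{r_1(r_0-\varphi_j)}\Big).$$

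The parameters are $a_j\in\{0,1,2\}$, $v_j\in[0,2]$ and $\rho_i,x_{ij}\in\{0,1\}$. On block $j$, for $e$ in cohort $i$, define
$$\lambda=\tfrac18\,q^{a_j\zeta_j}\exp(v_jg_j),\qquad Q_e=r_{\rho_i}-x_{ij}\varphi_j. \tag{5}$$
Outside $[b,2b]$, let $\lambda=1/8$. For $e$ in a cohort, let $Q_e$ be linear on $[0,b]$ and equal to $Q_e(2b)\exp(-(y-2b)/4)$ after $2b$. For all other $e$, let $Q_e(y)=(1-y/b)_+$.

Wherever $\zeta_j=1$, the definition of $g_j$ gives the exact identity
$$\lambda Q_e=\tfrac18\,q^{Z_{ij}}(r_0-x_{ij}\varphi_j)\exp(w_{ij}g_j),\qquad Z_{ij}=a_j+\rho_i,\quad w_{ij}=v_j+x_{ij}\rho_i. \tag{6}$$

We now choose priors that move the mean of $v_j$ without changing the law of $(Z_{ij},x_{ij},w_{ij})$. Let $\chi_-=1_{[0,1]}$ and $\chi_+=1_{(1,2]}$, and define $\psi_{a,\rho}(v,x)$ by the following table.

| $(a,\rho)$ | $x=0$ | $x=1$ |
|---|---|---|
| $(1,0)$ | $-\chi_-(v)$ | $\chi_+(v)$ |
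| $(0,1)$ | $\chi_-(v)$ | $-\chi_-(v)$ |
| $(2,0)$ | $-\chi_+(v)$ | $\chi_+(v)$ |
| $(1,1)$ | $\chi_+(v)$ | $-\chi_-(v)$ |
| $(0,0)$ or $(2,1)$ | $0$ | $0$ |

For $0\le\gamma\le1/2$, the function $\frac14(1+\gamma\psi_{a,\rho})$ is a probability density on $[0,2]\times\{0,1\}$. Its $v$-marginal is
$$\tfrac12+\tfrac\gamma4\,1_{\{a=1\}}(\chi_+-\chi_-), \tag{7}$$
which does not depend on $\rho$.

Let $H=((a_j),(u_j),(\rho_i))$ have independent coordinates, uniform on $\{0,1,2\}$, $[0,2]$ and $\{0,1\}$ respectively. Let $v_j$ be the image of $u_j$ under the increasing map that sends the uniform law to (7) with $a=a_j$. Given $H$, draw the $x_{ij}$ independently, with probabilities proportional to $1+\gamma\psi_{a_j,\rho_i}(v_j,\cdot)$.

Write $\mathbb P^\gamma$ for the joint law of the parameters, the sample and the states. The law of $H$ does not depend on $\gamma$, and the targets $S^\gamma(t)$, $f^\gamma(t)$ are functions of $H$. In the lemmas below, $o(1)$ is uniform in $\gamma$, $B$ and the estimator.

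**Lemma 4.4.** *All these laws belong to $\mathcal P$ if $L$ is large enough. With probability $1-o(1)$ over $H$, both $S^0(t)-S^\gamma(t)$ and $f^0(t)-f^\gamma(t)$ are $\gtrsim\gamma k^{-1-s}$.*

The next lemma adapts the inequality of [5] for estimating a correlation by communication, together with their use of common randomness. The tensorization goes back to [7], and the contraction bound to [3]. We include a proof because we need general alphabets.

**Lemma 4.5.** *Let $(H_j,W_j)$ be finitely many pairs, independent under each of $P^0$ and $P^1$, with the same marginals $\mu_j,\nu_j$ under both. Suppose that their densities with respect to $\mu_j\otimes\nu_j$ satisfy $p_j^0\ge1/2$ and $|p_j^1-p_j^0|\le\epsilon\le1/100$. Write $H=(H_j)$ and $W=(W_j)$. Let $U$ be a function of $H$ and $V$ a function of $(U,W)$, each with at most $2^B$ values. Then*
$$\mathrm{KL}(P^1_{H,V}\,\|\,P^0_{H,V})\le200\,\epsilon^2B.$$

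**Lemma 4.6.** *If $A$ is large enough and $\gamma$ is below a small constant, every $B$-bit recursion in calendar order satisfies*
$$\mathrm{TV}(\mathbb P^\gamma_{H,\mathsf m_n},\mathbb P^0_{H,\mathsf m_n})\le O(\gamma\sqrt{kB})+o(1).$$

**Proof of Theorem 4.1.** Take $\gamma=c_0(kB)^{-1/2}$, with $c_0$ so small that the distance in Lemma 4.6 is at most $1/4$. By Lemma 4.4, with probability $1-o(1)$ the two targets differ by more than $2\eta$, where
$$\eta\asymp k^{-s-3/2}B^{-1/2}\gtrsim\varepsilon_n(B)/\sqrt{\ln n}.$$
An estimate within $\eta$ of one target is then not within $\eta$ of the other. Hence the probabilities of an error above $\eta$ under $\mathbb P^0$ and $\mathbb P^\gamma$ sum to at least $3/4-o(1)$. One of them exceeds $1/3$, and it is an average over laws in $\mathcal P$.

The terms $n^{-1/2}$ and $n^{-\beta/(2\beta+1)}$ are the classical two-point bounds [12, Chapter 2]. They hold even when all the $T_i$ are observed and stored. For the first, perturb an exponential density by a fixed smooth function times $n^{-1/2}$. For the second, use a bump at $t$ of width $n^{-1/(2\beta+1)}$ and height of order $n^{-\beta/(2\beta+1)}$. This respects (F.1) because $\beta\ge s$. Taking the larger of the two bounds for each target finishes the proof. □

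## 5. CONCLUSION

Over the class $\mathcal P$, neither censoring nor calendar order alone makes pointwise density estimation costly in memory. Together they force polynomial memory for the classical rate exactly when $\beta>s+3/2$. For the survival probability, reaching the rate $n^{-1/2}$ up to logarithms takes $n^{1/(2s+4)}$ bits up to logarithms, for every $s\ge0$.

The lower bound is minimax: the unfavourable laws vary with $n$, and their censoring varies rapidly with the entry date. We claim no memory lower bound when $C$ is independent of $E$. The logarithmic factors are not optimized.

## 6. APPENDIX

For a group of subjects chosen without reference to their lifetimes, $M(y)=D(y)-\int_0^y\lambda R$ is a martingale in age, conditionally on the $(E_i,C_i)$. Its predictable variation is $\int_0^y\lambda R$. For $I=(y,y']$, put $M^*(I)=\sup_{z\in I}|M(z)-M(y)|$.

We use Freedman's inequality in the form of [13, Lemma 2.1]. A martingale started at zero, with jumps bounded by $K$ and predictable variation at most $V$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2V+2Kx))$. So, outside an event of probability $2n^{-5}$, its supremum in absolute value is
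$$O\big(\sqrt{V\ln n}+K\ln n\big). \tag{8}$$

Since $S\ge1/L$ on $[0,\theta]$, the hazard satisfies (F.1) and (F.2) with another constant.

### Proof of Lemma 3.2

Let $I=(t-h,t+h]$, and let $p$ be the Taylor polynomial of $\lambda$ at $t$, so that $|\lambda-p|\lesssim h^\beta$ on $I$. W.h.p., $R\ge n/(2L)$ on $I$, which gives $\|\Gamma_I^{-1}\|\lesssim1/n$. By (1),
$$\widehat\lambda_n-\lambda(t)=\frac{\phi(t)^\top\Gamma_I^{-1}}{2h}\Big(\int_I\phi R(\lambda-p)+\int_I\phi\,dM\Big).$$
By (8), this is $O(h^\beta+\sqrt{\ln n/(nh)})$ w.h.p.

The entries of $\Gamma_I$ and $\int_I\phi\,dD$ are sums of bounded functions of single records. It suffices to store these sums, with each summand rounded to a multiple of $n^{-10}$. □

### Proof of Lemma 3.3

Split the stream into $n'\asymp n/\ln n$ groups of $\lceil4L\ln n\rceil$ records. Storing one group at a time, average their Nelson–Aalen estimators of $\Lambda(t)$.

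W.h.p., every group contains an age above $t$. The error is then the average of the integrals $\int_0^tdM/(R\vee1)$. This martingale has variation and jumps $O(1/n')$, so (8) gives the bound.

Since $f\le L$, w.h.p. no failure before $t$ is within $2n^{-5}$ of another subject's age. It is therefore enough to store the ages and the running average to precision $n^{-5}$, together with the bits $\delta_i1_{\{Y_i\le t\}}$. □

### Proof of Lemma 3.5

Here $k$ is as in Section 2, so $n\asymp k^{2s+4}$ and $n/k^2\gtrsim\sqrt n$.

*Counts.* Consider the $O(n)$ events $\{E\in J\}$, $\{E\in J,\ Y>t\}$ and $\{E\in J,\ Y\in I_j\}$, where $J$ ranges over the entry intervals. By Bernstein's inequality, w.h.p. the pilot and main counts of each such event, of probability $p$, lie in
$$[\,np/4-O(\ln n),\ 3np/4+O(\ln n)\,].$$
Consequently, for every retained point, all its intervals $J=J_l$, and all $y\le t$,
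$$n|J|\lesssim R_J(y)\le N_J\lesssim n|J|. \tag{9}$$

Let $X_J(I)$ be the number of main records in $J\times I$. On the same event,
$$X_{J_{l_j}}(I_j)\lesssim n/k^2,\qquad\sum_j2^{l_j}\lesssim k\ln n. \tag{10}$$
The first bound follows from Step 3 if $l_j<l_*$, and from $|J_{l_*}|=k^{-2}$ otherwise. For the second, $l_j=l\ge1$ requires more than $n/k^2$ pilot records in $J_{l-1}\times I_j$. As $J_{l-1}$ contains $O(n2^{-l}/k)$ pilot records, this happens for $O(k2^{-l})$ indices $j$.

*Retained points.* Call an entry interval $J$ bad if $P(E\in J,\ Y>t)<|J|/(2L)$. The maximal bad intervals are disjoint, so their union has mass at most $1/(2L)$ under $P(E\in\cdot\,,\ Y>t)$. By (C.1) and (E.1), its complement has length at least $1/(2L^2)$. By Chernoff's bound, w.h.p. at least $m/(4L^2)$ points of Step 1 lie in this complement. The count bounds show that all of them are retained.

*A local comparison.* Fix $J$ satisfying (9) and an age interval $I=(y,y']$ of any level, and drop the subscript $J$. We have $\widehat\Lambda(I)=\int_I\omega\,dD$, where $\omega$ is the first entry of $\Gamma_I^{-1}\phi$.

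On $I$, we have $0\le R-R(y')\le X(I)$, and hence
$$\|\Gamma_I^{-1}-R(y')^{-1}\mathrm{Id}\|\lesssim X(I)/N^2.$$
So the supremum norm and the total variation of $\omega-1/R$ on $I$ are $O(X(I)/N^2)$.

Moreover, $\omega R-1$ is orthogonal on $I$ to every polynomial $p$ of degree at most $\lfloor\beta\rfloor$. Therefore
$$\widehat\Lambda(I)-\int_I\frac{dD}R=\int_I(\omega R-1)(\lambda-p)+\int_I\Big(\omega-\frac1R\Big)dM.$$
Choose $p$ with $|\lambda-p|\lesssim|I|^s$, and integrate the last term by parts. The right side is then
$$O\Big(\frac{X(I)}N\Big(|I|^{1+s}+\frac{M^*(I)}N\Big)\Big).$$

Since $n|J||I|\gtrsim n/k^4\asymp k^{2s}$, (8) gives $M^*(I)\lesssim n|J||I|k^{-s}\ln n$ w.h.p., simultaneously for the $O(n)$ pairs $(J,I)$. We obtain
$$\Big|\widehat\Lambda_J(I)-\int_I\frac{dD_J}{R_J}\Big|\lesssim\frac{X_J(I)\,|I|}{n|J|}\,k^{-s}\ln n. \tag{11}$$

*First term of (4).* Nelson–Aalen increments are additive, so the right side of (11) also bounds $|\Delta_J(I)|$, up to a constant. In (2) we have $|I|=t|J|$. The random sum there is thus $O(n^{-1}X_J(I)k^{-s}\ln^2n)$.

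By (10), for one retained point the squares of these bounds sum to
$$O(k\cdot k^{-4-2s}\ln^4n)=O\big((k/n)\ln^4n\big).$$
Hoeffding's inequality for the independent draws of Step 2 gives the claim.

*Second term.* By telescoping, the mean of (2) is the sum of $\widehat\Lambda_J(I')$ over the intervals $I'\subset I$ of level $l_*$. These have length $t/k^2$. For each of the $O(\ln n)$ intervals $J=J_l$, we have $\sum_{I'}X_J(I')\lesssim n|J|$. So (11) gives
$$|\bar\Lambda_n-\widetilde\Lambda_n|\lesssim k^{-2-s}\ln^2n\lesssim n^{-1/2}\ln^2n.$$
This suffices because $m\le k$.

*Third term.* Condition on the marks, the points of Step 1, the pilot records and all $(E_i,C_i)$. This fixes the retained points and the levels $l_j$. On the event (9), $\widetilde\Lambda_n-\Lambda(t)$ is the average over the retained points of
$$\sum_j\int_{I_j}\frac{dM_{J_{l_j}}}{R_{J_{l_j}}\vee c'n|J_{l_j}|},$$
for a small constant $c'$. Different points use disjoint groups of subjects. By (10), the average is a martingale with variation $O(k\ln n/(nm))$ and jumps $O(k^2/(nm))=O(n^{-1/2})$. Now apply (8). □

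### Proof of Lemma 3.6

Fix a point of Step 1 and a level $l$, and write $J=J_l$. For $I$ of level $l$, the records in the rectangle $J\times I$ arrive during the calendar interval $J+I$. Call the rectangle open during this interval. At most $2+1/t$ rectangles of level $l$ are open at once, and they close in order of age. Each record shows the current date, so the recursion knows which rectangles to open and close.

For $I'=(y,y']$, write $\Gamma_{I'}=N_J\mathrm{Id}-\Theta_{I'}$, where
$$\Theta_{I'}=\#\{i:Y_i\le y\}\,\mathrm{Id}+\sum_{Y_i\in I'}\frac1{|I'|}\int_{Y_i}^{y'}\phi\phi^\top,$$
with $i$ ranging over the main subjects of $J$. Draw the point of Step 2 when the rectangle opens. Formula (2) involves $O(\ln n)$ intervals $I'$. When the rectangle closes, their matrices $\Theta_{I'}$ and vectors $\int_{I'}\phi\,dD_J$ are available from $O(\ln n)$ running sums and the count of records in earlier rectangles. Round each summand to a multiple of $n^{-10}$.

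The size $N_J$ is known only at the end, so we postpone its use. For retained points, (9) gives $\|\Theta_{I'}\|\le(1-c')N_J$, and thus
$$\Gamma_{I'}^{-1}=\sum_{p\ge0}N_J^{-p-1}\Theta_{I'}^p$$
converges geometrically. Keep $O(\ln n)$ terms. For each level, accumulate only the scalar coefficients of the powers $N_J^{-p-1}$ in (2). Each takes $O(\ln^2n)$ bits.

The coefficients coming from $I_j$ are held separately for all levels until $J_0\times I_j$ closes. Then $l_j$ is known, so those of level $l_j$ are added to the totals and the others are erased. Only $O(1)$ indices $j$ are pending at once.

This uses $O(\ln^4n)$ bits per point, including the counters for $N_J$ and for Steps 3 and 4. The absolute weights of all the $\widehat\Lambda_J(I')$ in one estimate sum to $O(k^2)$. The total error from rounding and truncation is therefore below $1/n$. □

### Proof of Lemma 4.4

From now on $k$ is as in Section 4. On $[b,2b]$ we have $1/4\le r_0\le1/2$, $1\le q\le5/4$ and $g_j\asymp\alpha\varphi_j$. Hence $\lambda\le1/4$ and $-Q_e'\ge1/2\ge\lambda Q_e$ for $e$ in a cohort. The inequality $-Q_e'\ge\lambda Q_e$ is immediate in all other cases. Also $P(Y>\theta)\ge(b/32)\exp(-\theta/4)$.

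For every $p\ge0$, the $p$th derivative of the smooth function $\ln(8\lambda)$ is $O(k^{p-s})$, with a constant depending on $p$. So $\lambda$ and $f=\lambda S$ are bounded in $C^s$. After $2b<t_0$, the hazard is constant, which gives (F.2).

By (7), the increasing map satisfies
$$v_j-u_j=\frac\gamma2\,1_{\{a_j=1\}}\int_0^{v_j}(\chi_--\chi_+).$$
These variables are i.i.d., lie in $[0,\gamma/2]$, and have mean $\gamma/12$. By Chebyshev's inequality, their sum is at least $k\gamma/24$ with probability $1-O(1/k)$. Since $\int g_j\asymp k^{-2-s}$, on this event
$$\Lambda^\gamma(t)-\Lambda^0(t)\ge\frac18\sum_j(v_j-u_j)\int g_j\gtrsim\gamma k^{-1-s}.$$
The claim follows from $\Lambda(t)\le t/4$ and $f(t)=S(t)/8$. □

### Proof of Lemma 4.5

*Reduction.* For $\iota=0,1$, write
$$p_j^\iota=\tfrac12(2p_j^0-1)+\tfrac12\big(1+2(p_j^\iota-p_j^0)\big).$$
Generate each pair from this mixture. Reveal which component was chosen and, if it was the first, the pair itself. The revealed variables have the same law under $P^0$ and $P^1$. By convexity of the divergence, we may condition on them. We may thus assume $p_j^0=1$ and $|p_j^1-1|\le2\epsilon$.

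Let $\mathsf I$ denote mutual information under $P^1$. Under $P^0$, $W$ is now independent of $H$, and it has the same law as under $P^1$. Therefore
$$\mathrm{KL}(P^1_{H,V}\|P^0_{H,V})=\mathsf I(V;H\mid U)+\mathbb E\,\mathrm{KL}(P^1_{V|U}\|P^0_{V|U})\le\mathsf I(V;H\mid U)+\mathsf I(U;W).$$

*Tensorization.* Put $\Sigma_j=(H_{<j},W_{>j})$. The chain rule gives
$$\mathsf I(U;W)=\sum_j\mathsf I(U,W_{>j};W_j),$$
$$\mathsf I(V;H\mid U)\le\sum_j\big[\mathsf I(W_{>j};H_j\mid U,H_{<j})+\mathsf I(V;H_j\mid U,\Sigma_j)\big].$$
We also have Csiszár's identity
$$\sum_j\mathsf I(W_{>j};H_j\mid U,H_{<j})=\sum_j\mathsf I(H_{<j};W_j\mid U,W_{>j}),$$
since both sides equal $\sum_{j<l}\mathsf I(H_j;W_l\mid U,H_{<j},W_{>l})$. Hence the divergence is at most
$$\sum_j\mathsf I(U,\Sigma_j;W_j)+\sum_j\mathsf I(V;H_j\mid U,\Sigma_j). \tag{12}$$

*Contraction.* Let $X_0\to X_1\to X_2$ be a Markov chain. Suppose that the kernel from $X_1$ to $X_2$ has densities in $[1-\eta,1+\eta]$ with respect to a fixed probability, where $\eta\le1/3$.

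Two input laws at $L^1$ distance $d$ give outputs with $\chi^2$ divergence at most $\eta^2d^2/(1-\eta)$. By Pinsker's inequality, $\mathsf I(X_0;X_2)\le4\eta^2\mathsf I(X_0;X_1)$. As $\mathsf I(X_0;X_2)$ is finite and $\mathsf I(X_0;X_1)=\mathsf I(X_0;X_2)+\mathsf I(X_0;X_1\mid X_2)$, we get
$$\mathsf I(X_0;X_2)\le8\eta^2\,\mathsf I(X_0;X_1\mid X_2). \tag{13}$$

Apply (13) to $(U,\Sigma_j)\to H_j\to W_j$ with $\eta=2\epsilon$. By independence of the pairs,
$$\mathsf I(U,\Sigma_j;H_j\mid W_j)\le\mathsf I(U;H_j\mid H_{<j},W).$$
So the first sum in (12) is at most $32\epsilon^2\,\mathsf I(U;H\mid W)\le32\epsilon^2B\ln2$.

Next condition on $(U,\Sigma_j)$. The joint density factorizes, so that $W_{<j}$ is independent of $(H_j,W_j)$. Thus $V\to W_j\to H_j$ is a Markov chain. The pair $(H_j,W_j)$ has conditional law $p_j^1\cdot(\mu'\otimes\nu_j)$ for some probability $\mu'$. The kernel from $W_j$ to $H_j$ therefore has densities within $5\epsilon$ of $1$ with respect to $\mu'$. Again by independence,
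$$\mathsf I(V;W_j\mid U,\Sigma_j,H_j)\le\mathsf I(V;W_j\mid H,W_{>j}).$$
By (13), the second sum in (12) is at most $200\epsilon^2\,\mathsf I(V;W\mid H)\le200\epsilon^2B\ln2$. Finally, $232\ln2<200$. □

### Proof of Lemma 4.6

*Rounds and cells.* For $2\le\tau\le2k$, *round $\tau$* is the calendar interval
$$b+(\tau-2)\kappa+[3\kappa/8,\ 3\kappa/4].$$
The rounds are disjoint. Cohort $i$ is *active* in round $\tau$ if $j=\tau-i$ lies in $\{1,\dots,k\}$. In that case, *cell $(i,j)$* consists of its subjects reported during the round.

For any entry date in cohort $i$, the corresponding range of ages contains the support of $\varphi_j$ and lies in $\{\zeta_j=1\}$. By (5), such a subject belongs to the cell with probability $3\kappa/8$, whatever the parameters.

Attach the variables $\xi$ to the subjects, which does not change the law of the states. Let $\Omega$ consist of these variables, all entry dates, all cell memberships, and two auxiliary uniform variables per subject. Then $\Omega$ is independent of the parameters, and its law does not depend on $\gamma$.

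Outside the cells, $\varphi_j$ and $g_j$ vanish. We use the auxiliary variables to generate first the age and then the status of each record outside the cells. These records become functions of $(\Omega,H)$ that do not depend on $\gamma$.

For cohort $i$, the age of such a record depends on $H$ only through $\rho_i$. So does its status, if the age is outside $[b,2b]$. This is the case whenever the record falls in a round where the cohort is inactive. Subjects in no cohort do not involve $H$ at all. Hence the records of round $\tau$ that belong to no cell are determined by $\Omega$ and the $\rho_i$ of the inactive cohorts.

*The law in a cell.* Let $W_{ij}$ consist of $x_{ij}$ and the ages and statuses in cell $(i,j)$. Given $(\Omega,H)$, the $W_{ij}$ are independent, and the law of $W_{ij}$ depends on $H$ only through $H_{ij}=(a_j,u_j,\rho_i)$.

Drop the indices $ij$. Given $x$, each age has density proportional to $1+x\varphi_j'$ on its range. Given the ages $Y_l$, the statuses are independent. By (6), their success probabilities are
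$$\pi_l(w)=\frac{q^Z(r_0-x\varphi_j)\exp(wg_j)}{8(1+x\varphi_j')}(Y_l)\le\frac12,\qquad0\le w\le3.$$
The score of the statuses with respect to $w$ is
$$\sigma(w)=\sum_lg_j(Y_l)\frac{\delta_l-\pi_l(w)}{1-\pi_l(w)},\qquad\text{and}\qquad|\sigma'(w)|\le2\sum_lg_j(Y_l)^2.$$

With probability $1-o(1)$, every cell has at most $n\kappa^2$ subjects. Fix such an $\Omega$. Then
$$\sum_lg_j(Y_l)^2\lesssim nk^{-2s-4}\le\frac1{A^{2s+4}\ln n}.$$
In particular, $|\sigma(w)-\sigma(0)|\le1/80$ on $[0,3]$. For large $A$, Hoeffding's inequality applied to $\sigma(w)$ shows that $\mathcal G=\{|\sigma(0)|\le1/40\}$ has probability at least $1-n^{-3}$ under every $w$.

In every cell, replace the law of the statuses given the ages by its conditional law on $\mathcal G$. This changes each of $\mathbb P^0$ and $\mathbb P^\gamma$ by at most $k^2n^{-3}$ in total variation. The new law still depends on the parameters only through $(Z,x,w)$. Since $|\sigma(w)|\le1/20$ on $\mathcal G$, its score satisfies
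$$|\sigma(w)-\mathbb E_w(\sigma(w)\mid\mathcal G)|\le1/10. \tag{14}$$

*The hypotheses of Lemma 4.5.* The law of $(Z,x,w)$ does not depend on $\gamma$. Indeed, for $Z\in\{0,3\}$ the table has no perturbation. For $Z\in\{1,2\}$, two equally likely rows contribute. Their entries cancel when $x=0$. When $x=1$, they sum to $\chi_+(w)-\chi_-(w-1)=0$ almost everywhere. Thus, given $Z$, both marginals of $(H_{ij},W_{ij})$ are the same under $\mathbb P^0$ and $\mathbb P^\gamma$.

Under $\mathbb P^0$, $x$ is a fair coin given $H_{ij}$. By (14), the conditional densities of $W_{ij}$ for two values of $H_{ij}$ with the same $Z$ differ by a factor of at most $\exp(3/10)<2$. Hence the density $p^0$ with respect to the product of the marginals lies in $[1/2,2]$.

Passing to $\mathbb P^\gamma$ with $H_{ij}$ fixed multiplies the probabilities of $x$ by $1+O(\gamma)$ and moves $w$ by at most $\gamma/2$. By (14) again, $|p^\gamma-p^0|=O(\gamma)$.

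*One round.* Fix $\tau$. Condition further on the $\rho_i$ of the inactive cohorts and on the $Z_{ij}$ with $i+j=\tau$. The cells of this round involve distinct cohorts and distinct blocks, so their pairs $(H_{ij},W_{ij})$ are independent.

If the round starts in state $\mathsf m$, it ends in a state $F(\mathsf m,W^\tau)$, where $W^\tau=(W_{ij})_{i+j=\tau}$ and the map $F$ is fixed by the conditioning. Let $K_\tau(H,\mathsf m)$ be the divergence between the laws of $F(\mathsf m,W^\tau)$ given $H$, under $\mathbb P^\gamma$ and $\mathbb P^0$. Under our conditioning, it depends on $H$ only through the $H_{ij}$ of the round.

Apply Lemma 4.5 with $U$ the first state maximizing $K_\tau(H,\cdot)$ and $V=F(U,W^\tau)$. After averaging over the further conditioning, we obtain
$$\mathbb E\max_{\mathsf m}K_\tau(H,\mathsf m)\lesssim\gamma^2B. \tag{15}$$

*All rounds.* Given $(\Omega,H)$, the evolution of the state before, between and after the rounds is deterministic and does not depend on $\gamma$. Moreover, $W^\tau$ is independent of the earlier rounds. The chain rule for the states at the ends of the rounds, data processing and (15) give, for the modified laws and the fixed $\Omega$,
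$$\mathrm{KL}(\mathbb P^\gamma_{H,\mathsf m_n}\|\mathbb P^0_{H,\mathsf m_n})\le\sum_{\tau=2}^{2k}\mathbb E\max_{\mathsf m}K_\tau(H,\mathsf m)\lesssim k\gamma^2B.$$
Apply Pinsker's inequality and average over $\Omega$. The exceptional values of $\Omega$ and the conditioning on $\mathcal G$ contribute $o(1)$. □
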